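# Long-Term Profit from Price Discounts When the Value of Reputation Is Unknown: A Competitive Analysis

Claude

*Autonomous unpublished manuscript*

A new seller can buy reputation with price discounts, but it pays before it sees how many buyers that reputation will bring. We determine how much long-term profit this ignorance costs. We use the model of Xie, Ma and Lui, in which traffic grows with reputation and the purchase probability depends only on the discount, and we let the discount be randomized and changed at any time. For known buyer preferences, accurate ratings, any discount menu and any number $S$ of stars, we find the exact competitive ratio, in the worst case over star thresholds, against a seller who knows future traffic. It is attained by a discount calendar that never measures traffic. As $S$ grows, the ratio tends to a positive constant, decays like $1/S$, or decays exponentially, according to whether the lowest price is above, at, or below cost. We also find the ratio up to constant factors when traffic has a bounded range, and the exact amount of extra traffic that makes up for foresight. If no price is below cost, twice the traffic always suffices. Finally, the loss from learning buyers' preferences vanishes when initial traffic is large relative to the interest rate.

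CCS Concepts: • **Theory of computation → Online algorithms**; • **Information systems → Electronic commerce**

Additional Key Words and Phrases: Reputation systems, price discounts, long-term profit, competitive ratio, resource augmentation

## 1 INTRODUCTION

Online marketplaces send most of their buyers to sellers with a long record of good ratings. A newcomer has no record, so it sells little and its record grows slowly. Xie, Ma and Lui [14] proposed price discounts as a way out. They balance the ramp-up time against the short-term profit, and they learn a good fixed discount with a bandit algorithm.

The purpose of ramping up is the *long-term profit*. In [14] this quantity is evaluated by simulation and is not optimized. The sales rate at each reputation level is also taken as known, having been estimated from other sellers. Later work [12, 13] optimizes the long-term profit by Q-learning and proves convergence to the optimal policy. However, a seller ramps up only once, and convergence does not bound what it earns on that one trip.

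The obstacle is that today's best discount depends on the traffic at reputation levels that the seller has never reached. Its own transactions do not reveal that traffic. Two questions follow. *What fraction of the optimal long-term profit can a seller guarantee? Which discounts achieve it?* Our contributions are:

— We derive the optimal fraction $c_S$ for every menu and every number $S$ of stars, in the worst case over thresholds (Theorem 4.1). A deterministic calendar attains it. No randomized mechanism does better, even if it is told the current traffic exactly.

— When traffic can grow by a factor of at most $\Lambda$, we find the optimal fraction up to constant factors. If no price is below cost, the constants are absolute and one fixed lottery over discounts suffices (Theorem 5.1).

— When traffic is concave in reputation, its current slope is observed, and the lowest price equals cost, we give an optimal rule whose guarantee does not depend on $\Lambda$ (Theorem 5.2).

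— We find the exact tradeoff between extra traffic and foresight. A fixed lottery is optimal among all online mechanisms (Theorem 5.3).

These results assume known preferences and accurate ratings. Theorems 6.1 and 6.2 bound the loss from dropping either assumption.

Section 2 gives the model and Section 3 the objective. Sections 4 and 5 treat a given number and an arbitrary number of stars. Section 6 covers unknown preferences and human factors. Section 7 works through an example, Section 8 discusses related work, and Section 9 concludes. Proofs are in the Appendix.

## 2 SYSTEM MODEL

### 2.1 Reputation and Buyers

A seller starts with score $r=0$. Until Section 6.2, each sale raises the score by one. Buyers arrive at Poisson rate $\lambda(r)$. The *reputation curve* $\lambda$ is positive, nondecreasing and bounded, and its *range* is $\sup_r\lambda(r)/\lambda(0)$. An *$S$-star curve* changes value only at given thresholds $0<n_1<\dots<n_S$.

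The *menu* has discount levels $0,\dots,M$. Level $m$ leaves a margin $u_m$, and a buyer who is offered it buys with probability $P_m$. We assume
$$u_0>\dots>u_M,\qquad u_0>0,\qquad 0<P_0<\dots<P_M.$$
The lowest price is at cost if $u_M=0$ and below cost if $u_M<0$.

A *mechanism* $\mathcal M$ chooses at each moment a lottery over levels, and each arriving buyer is offered an independent draw from it. This is more freedom than in [14], where the discount is deterministic and changes only after a sale. Our benchmark has the same freedom. As in [14], the long-term profit is
$$G(\mathcal M,\lambda)=\mathbb E\sum_{i\ge1}u_{m_i}e^{-\rho t_i},$$
where sale $i$ occurs at time $t_i$ and level $m_i$, and $\rho>0$ is the interest rate.

### 2.2 Speed and Flow

Define the *speed* and the *flow* of level $m$ by
$$q_m=\frac{P_m}{P_M},\qquad f_m=\frac{P_mu_m}{\max_kP_ku_k},$$
and put $F=\max_m|f_m|$. The speed and flow of a lottery are the corresponding averages. A *myopic* level $m^*$ has $f_{m^*}=1$. We assume $f_M<1$, since otherwise it is optimal to use level $M$ forever.

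Unless $\rho$ is displayed, we measure time in units of $1/\rho$, absorb $P_M$ into $\lambda$, and rescale money. Level $m$ then produces sales at rate $\lambda(r)q_m$ and profit at rate $\lambda(r)f_m$.

For $q\in[0,1]$, let $\bar f(q)$ be the largest flow of a lottery with speed at least $q$. This function is concave, nonincreasing and piecewise linear, with $\bar f(0)=1$ and $\bar f(1)=f_M$. Hence for each $q$ there is a $\kappa\ge0$ with
$$f_m\le\bar f(q)+\kappa(q-q_m)\quad\text{for all }m.\tag{1}$$

## 3 DESIGN OBJECTIVE

### 3.1 Metrics

Let $G^*(\lambda)$ be the supremum of the profit over mechanisms that know all of $\lambda$. An *online* mechanism knows the menu, $\rho$, and a class of curves containing $\lambda$. It may randomize and may observe all arrivals and sales. At score $r$ it is also told $\lambda(0),\dots,\lambda(r+1)$. This generous information strengthens our impossibility results, and most of our mechanisms do not use it.

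*Definition 3.1.* The *ratio* of an online mechanism on a class of curves is $\inf_\lambda G(\mathcal M,\lambda)/G^*(\lambda)$. The *optimal ratio* of the class is the supremum of this quantity over online mechanisms.

### 3.2 Design Tradeoffs

Let $q(t)$ and $f(t)$ be the speed and flow in use at time $t$. Define the *exposure* $x(t)=\int_0^tq(s)\,ds$, with inverse $t(x)$. The *lag* $t-x(t)$ measures how far the seller trails one who always uses level $M$.

Let $g(x)$ be the buyers' arrival rate when the exposure is $x$. This is a random nondecreasing step function. We write it as $g(x)=\sum_j\Delta_j\mathbf 1\{x\ge x_j\}$, with $x_0=0$ and $\Delta_j\ge0$.

**Lemma 3.2.** *The law of $g$ does not depend on the mechanism. Moreover,*
$$G(\mathcal M,\lambda)=\mathbb E\int_0^\infty e^{-t}g(x(t))f(t)\,dt=\mathbb E\sum_j\Delta_j\int_{t(x_j)}^\infty e^{-t}f(t)\,dt,\tag{2}$$
*and $G^*(\lambda)\le\mathbb EB(g)$, where $B(g)=\int_0^\infty e^{-x}g(x)\,dx=\sum_j\Delta_je^{-x_j}$.*

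A *schedule* is a measurable choice of a lottery for each time. Its *flat value* $\int_0^\infty e^{-t}f(t)\,dt$ is what it earns per unit of traffic if traffic never grows. Its *total lag* $\int_0^\infty(1-q(t))\,dt$ delays any growth that does come. To describe the tradeoff between them, put
$$v(z)=\max_{m<M}\frac{f_m-z}{1-q_m},\qquad L(z)=\int_{f_M}^z\frac{dy}{v(y)}\quad(f_M\le z\le1),\tag{3}$$
and $L(z)=0$ for $z<f_M$. Note that $L(1)=\infty$.

For $z>f_M$ let $m(z)$ be a maximizer in (3), and let $m(f_M)=M$. The *calendar started at $z$* offers level $m(a(t))$, where
$$a(0)=z,\qquad a'(t)=a(t)-f_{m(a(t))}.\tag{4}$$
For $f_M<z<1$, the variable $a$ decreases to $f_M$ and stays there, and the discount deepens in finitely many steps. For $z=1$, the calendar is myopic forever.

**Lemma 3.3.** *A schedule with flat value $z$ has total lag at least $L(z)$. For $z\in[f_M,1]$, the calendar started at $z$ has flat value $z$ and total lag $L(z)$. The function $\theta=e^{-L}$ is concave and nonincreasing on $(-\infty,1]$.*

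## 4 RAMPING UP A GIVEN NUMBER OF STARS

### 4.1 The Optimal Online Mechanism

The function $\Psi(z)=ze^{L(z)}$ increases continuously from $0$ to $\infty$ on $(0,1)$. Define
$$c_0=1,\qquad c_S\,e^{L(c_S)}=c_{S-1}\quad(S\ge1).\tag{5}$$
Then $c_0>c_1>\dots>\max\{f_M,0\}$.

**ALGORITHM 1: Discount Calendar for $S$ Stars**

1. At time $0$, start the calendar (4) at $c_S$.
2. On earning star $j$, restart the calendar at $c_{S-j}$.

**Theorem 4.1.** *Fix a menu and $S\ge1$.*

*(a) For all thresholds, Algorithm 1 has ratio at least $c_S$ on $S$-star curves.*

*(b) For every $\varepsilon>0$ there are thresholds for which no online mechanism has ratio above $c_S+\varepsilon$ on $S$-star curves. This remains true if $\lambda(0)$ must exceed any given constant.*

**Remark.** Algorithm 1 needs only a clock and the star count, so measuring traffic does not improve the worst case. Since $c_1<1$, even one star prevents a seller from approaching the optimal profit, however much data it has. For particular thresholds, the optimal ratio may exceed $c_S$.

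### 4.2 The Role of the Lowest Price

**Corollary 4.2.** *As $S\to\infty$:*

*(a) If $u_M>0$, then $c_S\to f_M>0$.*

*(b) If $u_M=0$, then $Sc_S\to v(0)$.*

*(c) If $u_M<0$, then $c_S/c_{S-1}\to e^{-L(0)}<1$.*

*Moreover, $c_S\ge1/(S+1)$ for every $S$ and every menu with $u_M\ge0$.*

## 5 RAMPING UP ARBITRARILY MANY STARS

We now let traffic change at every score.

### 5.1 Bounded Range

Let $C(\Lambda)$ be the optimal ratio on curves of range at most $\Lambda$, and put $\ell=1+\ln\Lambda$.

**Theorem 5.1.** *A fixed lottery with speed $q$ and flow $f\ge0$ has ratio at least $f\Lambda^{-(1-q)}$ on these curves. Furthermore:*

*(a) If $u_M\ge0$, then*
$$e^{-1}\,\bar f(1-1/\ell)\le C(\Lambda)\le7\,\bar f(1-1/\ell),$$
*and a fixed lottery achieves the left side.*

*(b) If $u_M<0$, let $b\in(0,1)$ be the break-even speed, defined by $\bar f(b)=0$. Then $C(\Lambda)=\Theta(\Lambda^{-(1-b)})$, with constants that depend only on the menu.*

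**Remark.** When $u_M=0$ and $\Lambda$ is large, $\bar f(1-1/\ell)=v(0)/\ell$. Fixed discounts were adopted in [14] because they are easier to learn. Part (a) gives another reason to use a fixed lottery: in the worst case it loses only an absolute constant factor to the best adaptive mechanism.

### 5.2 Diminishing Returns

For concave curves, watching the traffic removes the dependence on $\Lambda$.

**Theorem 5.2.** *Let $u_M=0$. In the original units, sell at cost while*
$$P_M\,\big(\lambda(r+1)-\lambda(r)\big)\ge\rho,$$
*and use a myopic level afterwards. This rule has ratio at least $1/v(0)$ on concave curves, and no online mechanism has a larger ratio on that class.*

### 5.3 Traffic versus Foresight

Suppose the online seller receives buyers at rate $\sigma\lambda(r)$ for some $\sigma\ge1$, and is still compared with $G^*(\lambda)$.

**Theorem 5.3.** *With traffic factor $\sigma$, the optimal ratio on the class of all curves is exactly*
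$$\max\{0,\ \sigma\bar f(1/\sigma)\}.$$
*It is attained by a fixed lottery that depends on neither $\lambda$ nor $\rho$. If $u_M\ge0$, the ratio is at least $1$ for $\sigma=2-q_{m^*}<2$.*

**Remark.** For two levels with $u_M=0$, the factor $2-q_0$ is necessary. The constant $2$ therefore cannot be lowered uniformly over menus.

## 6 UNKNOWN PREFERENCES AND HUMAN FACTORS

### 6.1 Inferring Preferences from Transactions

Now suppose, as in [14], that the $P_m$ are unknown. Waiting times confound them with the changing traffic. Under a uniform lottery, however, the levels at which sales occur are i.i.d. with probabilities proportional to $P_m$, whatever the curve.

**ALGORITHM 2: Discount Calendar with Unknown Preferences**

1. Offer the uniform lottery until $n$ sales occur. Let $N_m$ count those at level $m$.
2. Set $\hat q_m=N_m/N_M$ and $\hat f_m=\hat q_mu_m/\max_k\hat q_ku_k$.
3. If these are undefined or violate the assumptions of Section 2, use level $0$ forever. Otherwise run Algorithm 1 for the estimated menu, counting time and stars from now.

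**Theorem 6.1.** *There is a constant $K$, depending only on the menu, such that for all $S$, all thresholds and all $S$-star curves, Algorithm 2 earns at least*
$$\left[c_S-K\left(\frac1{\sqrt n}+\frac{n\rho}{\lambda(0)P_M}\right)\right]G^*(\lambda)$$
*whenever the bracket is nonnegative.*

For $n$ of order $(\lambda(0)P_M/\rho)^{2/3}$, the loss is $O\big((\rho/(\lambda(0)P_M))^{1/3}\big)$. In a busy market, then, ignorance of preferences costs almost nothing, while ignorance of the curve still costs $1-c_S$.

### 6.2 Biased Ratings

Let each sale change the score by $+1$, $0$ or $-1$ with probabilities $P^+$, $P^0$ and $P^-$, independently of everything else. Assume $\beta=P^-/P^+<1$, and set $\lambda(r)=\lambda(0)$ for $r<0$. Algorithm 1 now restarts only when a star is earned for the first time.

**Theorem 6.2.** *Under biased ratings, Algorithm 1 has ratio at least $(1-\beta)c_S-\beta F$, if this is nonnegative. The guarantees for fixed lotteries in Theorems 5.1 and 5.3 hold after multiplication by $1-\beta$.*

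The eBay rating frequencies reported in [14] give $\beta<0.0024$.

## 7 A NUMERICAL EXAMPLE

Take the linear preferences of [14], with $P_m$ proportional to $m+1$. Let the margin be 20% of the price, and allow discounts of 0%, 5%, 10%, 15% and 20%. Then
$$q=(0.2,\,0.4,\,0.6,\,0.8,\,1),\qquad f=(\tfrac23,\,1,\,1,\,\tfrac23,\,0).$$
Here $L(z)=-0.2\ln(1-1.5z)$ for $0\le z\le1/3$, and $L(z)=0.2\ln2-0.4\ln(1.5(1-z))$ for $z\ge1/3$. Solving (5) gives Table 1.

*Table 1. Optimal Ratio by Number of Stars*

| $S$ | 1 | 2 | 3 | 5 | 12 |
|---|---|---|---|---|---|
| $c_S$ | 0.66 | 0.51 | 0.42 | 0.32 | 0.18 |

On concave curves the optimal ratio is $0.3$. The traffic factor that matches foresight is $4/3$. It is attained by offering 15% off to three quarters of the buyers and 10% off to the rest.

## 8 RELATED WORK

The model and the long-term profit metric come from [14]. Xie, Li and Lui [12, 13] cast the problem as a semi-Markov decision process and prove monotonicity and convergence results. Ma et al. [10] study competing sellers whose reputations evolve with their sales. Demand that factors into a function of cumulative sales and a function of price is classical in marketing [8], and our exposure clock resembles the cumulative marketing effort of [3]. Agrawal, Yin and Zeevi [1] learn to price under the Bass model, where a few parameters let early sales predict later demand. We know of no earlier competitive ratio for an arbitrary increasing reputation curve.

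The closest work in technique is one-way trading [6]. In our proofs, $e^{x-t}$ acts as an inventory and $g(x)e^{-x}$ as an exchange rate. The logarithm in Theorem 5.1(a) and the random threshold used for part (b) have counterparts there. Our problem differs in that the rate cannot fall abruptly, the inventory is sold at a limited speed and with a nonlinear return, and holding it can lose money. Competitive ratios have also been studied for capital investment [2] and for bandits whose arms improve with use [4].

Several other ideas are borrowed. Along our calendar the shadow price $v(a(t))$ grows at the interest rate, which is Hotelling's rule [7]. The rule in Theorem 5.2 parallels the classical rule for when to cut a tree [11]. Theorem 5.3 is a resource augmentation result in the manner of [5, 9]. The upper bound in Theorem 5.1(a) uses Yao's averaging principle [15].

## 9 CONCLUSION

We found the exact share of the optimal long-term profit that a seller can guarantee with $S$ stars in the worst case over thresholds, and the exact extra traffic that replaces foresight. Both depend only on the menu and, for the first, on $S$. Three questions remain open: the optimal ratio for a platform's particular thresholds, the sharp constants in Theorem 5.1, and the optimal ratio on concave curves when $u_M\ne0$.

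## APPENDIX

**Proof of Lemma 3.2.** Sales have intensity $\lambda(r)q(t)$, and $q(t)\ge q_0>0$. On the exposure clock the score therefore has intensity $\lambda(r)$. It is a pure birth process with these rates under every mechanism.

Profit accrues at expected rate $\lambda(r)f(t)$, which gives (2). The bound on $G^*$ follows from $x(t)\le t$, $f\le1$ and the monotonicity of $g$. □

**Proof of Lemma 3.3.** For any schedule, let $a(t)=\int_t^\infty e^{-(s-t)}f(s)\,ds$. Then $a\le1$, and $a'=a-f$ almost everywhere.

If $a\ge f_M$, every level satisfies $f_m-a\le v(a)(1-q_m)$, and so does every lottery. Thus, for each $z'<1$, almost everywhere,
$$-\frac d{dt}L(\min\{a(t),z'\})\le1-q(t).$$
If the total lag is finite, then the total weight placed on levels other than $M$ is finite, so $a(t)\to f_M$. Integrating and letting $z'\uparrow1$ gives the first claim.

For the calendar, $(e^{-t}a)'=-e^{-t}f$, so its flat value is $z$. For $z<1$, it satisfies $1-q=-(L(a))'$, so its lag is $L(z)$. For $z=1$ the lag and $L(1)$ are both infinite.

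On $(f_M,1)$ we have $\theta'=-\theta/v$, and $\theta''=\theta(1+v')/v^2$ except at finitely many points. Every slope of $v$ is below $-1$, so $\theta''\le0$. Since $\theta=1$ to the left of $f_M$ and $\theta$ is continuous, it is concave and nonincreasing. □

*The exposure game.* Most of our impossibility proofs use the following game. A deterministic function $g$ is fixed. With traffic factor $\sigma$, a schedule moves by $x'=\sigma q$ and earns
$$\sigma\int_0^\infty e^{-t}g(x(t))f(t)\,dt.$$
We take $\sigma=1$ except for Theorem 5.3. Let $V(g)$ be the supremum of the payoff with $\sigma=1$. A *strategy* may randomize and sees $g$ only on $[0,x(t)]$. Its ratio on $g$ is its expected payoff divided by $V(g)$. We write $I(x)=e^{x-t(x)}$.

**Lemma 1.** *Let $\mathcal G$ be a finite set of right-continuous, nondecreasing, eventually constant functions with $g(0)=1$, and let $\varepsilon>0$. There are curves $\lambda_g$, $g\in\mathcal G$, of range at most $\max g$, with the following property. If an online mechanism has ratio $c>0$ on these curves, then some strategy has ratio at least $c-(c+1)\varepsilon$ on $\mathcal G$.*

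Proof. Replacing $g$ by $\tilde g$ changes the payoff of any schedule by at most $(F/q_0)\|g-\tilde g\|_1$. A strategy can compute $g(h\lfloor x/h\rfloor)$ online. At an arbitrarily small cost, we may therefore assume that each $g$ is constant on the cells $[ih,(i+1)h)$ for some $h>0$.

Cut the scores into consecutive blocks $i=0,1,\dots$. Let block $i$ contain $\lceil Nh\,g(ih)+N^{2/3}\rceil$ scores, and let $\lambda_g=Ng(ih)$ on it. Only finitely many blocks matter, since all members of $\mathcal G$ are eventually constant.

The exposure needed to cross block $i$ has mean $h+N^{-1/3}/g(ih)+O(1/N)$ and variance $O(1/N)$. By Chebyshev's inequality, two things hold as $N\to\infty$, uniformly over mechanisms:

1. The realized traffic function, divided by $N$, tends to $g$ in expected $L^1$ distance.
2. With probability tending to one, the last score of each relevant block $i$ is reached after exposure $(i+1)h$.

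By the first fact and (2), a nearly optimal schedule for $g$ shows that $G^*(\lambda_g)\ge N(V(g)-\varepsilon)$ for large $N$.

Given a mechanism, the strategy simulates the market with its own coins and copies the mechanism's lotteries. It needs $g((i+1)h)$ only when the last score of block $i$ is reached. If that happens too early, it switches to level $0$. Payoffs are bounded, so both facts together show that it earns at least $G(\mathcal M,\lambda_g)/N-\varepsilon$. Finally, $V(g)\ge1$. □

We will use one estimate twice. Suppose $g$ has $k$ jumps, each by a factor $J$, and the last is at $x_k\le X$ (with $x_0=0$). Using level $M$ until $x_k$ and a myopic level afterwards gives $V(g)\ge J^ke^{-x_k}-FJ^{k-1}$. A strategy earns at most $\sigma J^{k-1}$ before $x_k$. If its ratio on $g$ is at least $c>0$, it follows that
$$e^{x_k}\,\mathbb E\int_{t(x_k)}^\infty\sigma e^{-t}f(t)\,dt\ \ge\ c-(cF+\sigma)e^X/J.\tag{6}$$

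**Proof of Theorem 4.1.** (a) Let star $j$ be earned at exposure $x_j$ and time $\tau_j$, with $\tau_0=0$. Between restarts, $(e^{-t}a)'=-e^{-t}f$. At a restart $a$ jumps upward, because $c_{S-j}>c_{S-j+1}$ and $a$ does not increase between restarts. Hence
$$\int_{\tau_j}^\infty e^{-t}f(t)\,dt\ge e^{-\tau_j}c_{S-j}.\tag{7}$$
By Lemma 3.3 and (5),
$$\tau_j-x_j\le\sum_{i<j}L(c_{S-i})=\ln(c_{S-j}/c_S).\tag{8}$$
So the left side of (7) is at least $c_Se^{-x_j}$ on every sample path. Lemma 3.2 gives $G\ge c_S\,\mathbb EB(g)\ge c_SG^*$.

(b) For $k=0,\dots,S$, let $g^k$ start at $1$ and jump by a factor $J$ at $y,2y,\dots,ky$. Apply Lemma 1 with $h=y$. The resulting curves are all $S$-star curves for the thresholds of $\lambda_{g^S}$, and $\lambda(0)=N$ is as large as we wish. It therefore suffices to bound the ratio $c\in(0,1]$ of a strategy on these functions. Put
$$c'=c-2Fe^{-y}-(F+1)e^{Sy}/J.$$
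We show that $c'\le c_S$. Taking $y$ large and then $J$ large completes the proof. We may assume $c'>0$.

Let $I_k=I(ky)\le1$ in the run on $g^S$. The run on $g^k$ agrees with it until exposure $(k+1)y$. For $k<S$, consider the schedule that copies the run between exposures $ky$ and $(k+1)y$ and then uses level $M$ forever. Let $a_k$ be its flat value. Its total lag is $\ln(I_k/I_{k+1})$, so Lemma 3.3 gives
$$I_{k+1}\le I_k\,\theta(a_k).$$
The copied part lasts for time at least $y$. Thus $a_k$ is within $2Fe^{-y}$ of the flat value of the actual continuation on $g^k$. By (6), $\mathbb E[I_ka_k]\ge c'$ for $k<S$, and $\mathbb EI_S\ge c'$.

Put $z_k=c'/\mathbb EI_k\in(0,1]$. Jensen's inequality with weights $I_k$ gives $\mathbb EI_{k+1}\le\theta(z_k)\,\mathbb EI_k$. Hence $z_k<1$ and $z_{k+1}\ge\Psi(z_k)$ for $k<S$. Starting from $z_S\le c_0$ and using (5) repeatedly, we get $c'=z_0\le c_S$. □

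**Proof of Corollary 4.2.** The sequence $c_S$ decreases to $\max\{f_M,0\}$, since $\Psi(z)>z$ at every larger $z$. This gives (a). With $c_S/c_{S-1}=e^{-L(c_S)}$ it also gives (c).

Next, (5) implies
$$\frac1{c_S}-\frac1{c_{S-1}}=\frac{1-e^{-L(c_S)}}{c_S}.$$
If $f_M=0$, the right side tends to $1/v(0)$, which gives (b). If $f_M\ge0$, then $v(z)\ge1-z$ yields $e^{-L(z)}\ge1-z$. The right side is then at most $1$, so $1/c_S\le S+1$. □

**Proof of Theorem 5.1.** On a sample path, the fixed lottery contributes $fA$ to (2), where $A=\sum_j\Delta_je^{-x_j/q}\ge g(0)$. Hölder's inequality gives
$$B(g)\le A^q\,(\Lambda g(0))^{1-q}\le A\,\Lambda^{1-q}.$$
This proves the first claim. A lottery attaining $\bar f(1-1/\ell)$ then gives the left inequality in (a).

*Upper bound in (a).* Let $h=\ln3$ and $n=\lfloor\log_9\Lambda\rfloor$. Draw $g$ at random, starting from $1$. At each of the points $h,2h,\dots,nh$, independently multiply it by $9$ with probability $3/4$.

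Put $\phi_i=g(ih)e^{-ih}$. At each step $\phi_i$ is tripled with probability $3/4$ and is otherwise divided by three. Therefore $1/\phi_i$ is a martingale. With $Z=1/\phi_n$,
$$\mathbb E[Z\phi_i\mid\phi_0,\dots,\phi_i]=1.\tag{9}$$

Since $f_M\ge0$, we have $V(g)\ge\max_i\phi_i$. A new record at step $i$ raises the running maximum by $\frac23\phi_i$. The expected number of new records is at least $\mathbb E\log_3\phi_n=n/2$. By (9),
$$\mathbb E[ZV(g)]\ge1+n/3.$$

Write (1) at $q=1-1/\ell$ as $f_m\le\alpha+\kappa(1-q_m)$. Then $\alpha+\kappa/\ell=\bar f(1-1/\ell)$, and taking $m=M$ shows $\alpha\ge0$. Since $dI=-(1-q(t))I\,dt$, any strategy earns at most
$$\alpha B(g)+\kappa\Big[\sum_{i<n}\phi_i\big(I(ih)-I((i+1)h)\big)+\phi_nI(nh)\Big].$$
In the bracket, the coefficient of $\phi_i$ is determined by $\phi_0,\dots,\phi_i$ and the strategy's coins, and the coefficients sum to one. Also $B(g)=\frac23\sum_{i<n}\phi_i+\phi_n$.

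Multiply by $Z$ and apply (9). A strategy with ratio $c>0$ must satisfy
$$c\,(1+n/3)\le\alpha(1+2n/3)+\kappa.$$
As $\ell\le1+(n+1)\ln9\le7(1+n/3)$, we get $c\le2\alpha+7\kappa/\ell\le7\bar f(1-1/\ell)$. Lemma 1 transfers this bound to mechanisms.

*Upper bound in (b).* Put $J=1+|f_M|b/(1-b)$. We may assume $\Lambda>J$, and we put $X=b\ln(\Lambda/J)$. Let $g_1(x)=e^{\min\{x,X\}/b}$. Let $g_2$ equal $g_1$ before $X$ and $Jg_1$ from $X$ on. Using level $M$ until $X$ and a myopic level afterwards gives
$$V(g_2)\ge\Big(J-\frac{|f_M|b}{1-b}\Big)e^{X(1/b-1)}=(\Lambda/J)^{1-b}.$$

By (1), $f_m\le\kappa(b-q_m)$. Taking $m=m^*$ shows that $D=\kappa b>1$. Before exposure $X$, the quantity $W=e^{-t}g_1(x(t))$ satisfies $W'=(q/b-1)W$. Hence $Wf\le-DW'$.

Let $w$ be the expectation of $W$ at exposure $X$, which is the same for both functions. A strategy earns at most $D(1-w)+w$ on $g_1$ and at most $D+Jw$ on $g_2$. A positive ratio on $g_1$ forces $w\le D/(D-1)$. The ratio on $g_2$ is then $O(\Lambda^{-(1-b)})$, and Lemma 1 applies.

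*Lower bound in (b).* Draw an integer $i\ge0$ with probability proportional to $2^{-i(1-b)}$. Use a lottery with speed $b$ and flow $0$ until $e^{-t}\lambda(r)\ge2^i\lambda(0)$, and a myopic level afterwards.

On a sample path let $w=\max_xe^{-x/b}g(x)/g(0)\in[1,\Lambda]$. Every draw contributes a nonnegative amount to (2). The draw $i=\lfloor\log_2w\rfloor$ contributes at least $2^ig(0)$. The average over draws is thus $\Omega(w^bg(0))$. On the other hand,
$$B(g)\le g(0)\int_0^\infty\min\{\Lambda,we^{x/b}\}e^{-x}dx\le\frac{g(0)\,w^b\Lambda^{1-b}}{1-b}.$$
Lemma 3.2 completes the proof. □

**Proof of Theorem 5.2.** Write $\lambda_r=\lambda(r)$ and $k=v(0)$, so that $f_m\le k(1-q_m)$ for all $m$. Put
$$Q_r=\prod_{i<r}\frac{\lambda_i}{\lambda_i+1},\qquad\phi_r=\lambda_rQ_r.$$
For any mechanism, let $e_r=\mathbb Ee^{-t_r}$ with $t_0=0$, and let $\iota_r=e_r/Q_r$. Over the interval $[t_r,t_{r+1})$ we have $\mathbb E\int e^{-t}dt=e_r-e_{r+1}$ and $\mathbb E\int e^{-t}\lambda_rq\,dt=e_{r+1}$. Consequently,
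$$\lambda_r\,\mathbb E\int_{t_r}^{t_{r+1}}e^{-t}(1-q)\,dt=\phi_r(\iota_r-\iota_{r+1}).\tag{10}$$
So $\iota_r$ is nonincreasing from $\iota_0=1$, and the profit earned at score $r$ is at most $k$ times (10). Summing gives $G^*\le k\sup_r\phi_r$.

Now $\phi_{r+1}/\phi_r=\lambda_{r+1}/(\lambda_r+1)$. By concavity, the rule stops selling at cost at a score $r^*$ that maximizes $\phi_r$. It then earns at least $Q_{r^*}\lambda_{r^*}=\phi_{r^*}\ge G^*/k$.

For the converse, fix $\eta>0$ and consider the concave curves $\lambda_r=1+(1+\eta)\min\{r,n\}$ for $n\ge1$. For $r\le n$, the value $\phi_r$ does not depend on $n$. It increases and is asymptotic to a constant times $r^{\eta/(1+\eta)}$. An online mechanism likewise produces values $\iota_r$, $r\le n$, that do not depend on $n$. By Kronecker's lemma, its profit is at most
$$k\sum_{r<n}\phi_r(\iota_r-\iota_{r+1})+\phi_n=(1+o(1))\phi_n.$$

Let level $m$ attain $v(0)$, and fix $\gamma\in(0,1)$. An informed seller can use level $M$ until score $n'=\lceil\gamma n\rceil$ and level $m$ afterwards. Both levels satisfy $f=k(1-q)$, so by (10) it earns at least $k\phi_{n'}(1-\iota_n)$. As $n\to\infty$,
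$$\frac{\phi_{n'}}{\phi_n}\to\gamma^{\eta/(1+\eta)},\qquad\iota_n=\prod_{n'\le r<n}\frac{\lambda_r+1}{\lambda_r+1/q_m}\to\gamma^{(1/q_m-1)/(1+\eta)}.$$
Letting $\eta\to0$ and then $\gamma\to0$ bounds the ratio by $1/k$. □

**Proof of Theorem 5.3.** The traffic factor replaces $(q,f)$ by $(\sigma q,\sigma f)$ in the exposure and in (2). Let $\alpha=\bar f(1/\sigma)$. If $\alpha\ge0$, a lottery attaining it has $x(t)\ge t$, so it earns at least $\sigma\alpha\,\mathbb EB(g)$. If $\alpha<0$, a myopic level has nonnegative ratio.

For $u_M\ge0$ and $\sigma=2-q_{m^*}$, use level $m^*$ with probability $1/\sigma$ and level $M$ otherwise. This lottery has speed $1/\sigma$ and flow at least $1/\sigma$, which proves the last claim.

For the upper bound, fix $\varepsilon>0$ and put $c=\max\{0,\sigma\alpha\}+3\varepsilon$. Take $\kappa$ from (1) at $q=1/\sigma$. Choose $h>0$ and a multiple $Y$ of $h$ with
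$$\kappa\big(1-e^{-h}(1-e^{-Y})\big)\le\varepsilon.$$
Put $n=\lfloor\kappa/\varepsilon\rfloor+1$ and $X=nY$. Choose $J$ so that the error term in (6) is at most $\varepsilon$. Let $\mathcal G$ consist of the functions that start at $1$ and have at most $n$ jumps, each by a factor $J$, at multiples of $h$ in $(0,X]$. By Lemma 1, it suffices to show that no strategy has ratio at least $c$ on $\mathcal G$.

Suppose one does. We build $g$ one jump at a time, starting from $g\equiv1$. Let the last jump so far be at $x_k$, and put $\iota(y)=\mathbb EI(x_k+y)$. Assume inductively that $\iota(0)\le1$.

By (1), $\sigma f\le\sigma\alpha+\kappa(1-\sigma q)$. Substituting this in (6) and using $dx=\sigma q\,dt$ gives
$$c-\varepsilon\le\sigma\alpha\,\iota(0)+\kappa\Big(\iota(0)-\int_0^\infty e^{-y}\iota(y)\,dy\Big).$$
The last term is therefore at least $2\varepsilon$. In particular $\kappa>0$.

Let $\mu=\min\{\iota(0),\iota(h),\dots,\iota(Y)\}\le1$. Since $e^{-x}I(x)$ decreases, the integral is at least $\mu e^{-h}(1-e^{-Y})\ge\mu-\varepsilon/\kappa$. Hence $\mu\le\iota(0)-\varepsilon/\kappa$.

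Place the next jump at a grid point attaining $\mu$. The run up to that point is unchanged, so $\mathbb EI(x_{k+1})\le\mathbb EI(x_k)-\varepsilon/\kappa$. After $n$ steps this expectation is negative, a contradiction. □

**Proof of Theorem 6.1.** For a valid estimate, let $\eta$ be the least number such that, for every $m$, $|f_m-\hat f_m|\le\eta$ and each of $1-q_m$ and $1-\hat q_m$ is at most $1+\eta$ times the other. Let $\hat c_j$ solve (5) for the estimated menu.

Run the estimated calendar on the true menu. The right side of (7) loses at most $\eta e^{-\tau_j}$, and the bound in (8) is multiplied by at most $1+\eta$. Thus
$$\int_{\tau_j}^\infty e^{-t}f\,dt\ge e^{-x_j}\big(\hat c_S^{\,1+\eta}-\eta\big)\ge e^{-x_j}(\hat c_S-2\eta),$$
where we used $z(1-z^\eta)\le\eta z\ln(1/z)\le\eta$ for $z\in(0,1]$. Exchanging the two menus and applying Theorem 4.1(b) to the estimated one gives $\hat c_S\ge c_S-2\eta$.

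Let exploration end at time $T_0$ and exposure $X_0$, and put
$$B'=\int_0^\infty e^{-y}g(X_0+y)\,dy\ge B(g).$$
Let $\xi=\min\{4\eta,1+F\}$ for a valid estimate and $\xi=1+F$ otherwise. The period after $T_0$ contributes at least $e^{-T_0}(c_S-\xi)B'$ to (2). The period before it contributes at least $-FT_0B'$.

The score at $T_0$ is $n$, so $B'$ is independent of $(T_0,\xi)$. Therefore
$$G\ge\big(c_S-\mathbb E\xi-(1+F)\,\mathbb ET_0\big)\,\mathbb EB'.$$
The uniform lottery has speed at least $1/(M+1)$, so $\mathbb ET_0\le(M+1)n/\lambda(0)$ in normalized units.

When the frequencies $N_m/n$ are near their means, the estimate is valid and $\eta$ is at most a constant times their error. Since $\xi$ is bounded, it is at most a constant times that error everywhere. Hence $\mathbb E\xi=O(n^{-1/2})$. Finally, $\mathbb EB'\ge G^*$. □

**Proof of Theorem 6.2.** On the exposure clock, the score is a birth-and-death process whose law does not depend on the mechanism. Let $g^*=\sum_j\Delta_j\mathbf 1\{x\ge x_j\}$ be the running maximum of $g$. As before, $G^*\le\mathbb EB(g^*)$.

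After first reaching a threshold, the score never falls below it with probability $1-\beta$, independently of the past. On this event, the traffic increment $\Delta_j$ earns Algorithm 1 at least $c_S\Delta_je^{-x_j}$, by (7) and (8). Otherwise it earns at least $-F\Delta_je^{-x_j}$. Summing over $j$ proves the first claim.

The same event gives $\mathbb Eg(x)\ge(1-\beta)\,\mathbb Eg^*(x)$ for every $x$. A fixed lottery has deterministic exposure, and those in question have nonnegative flow. Their earlier analyses, applied to $g^*$, therefore lose only the factor $1-\beta$. □

## REFERENCES

[1] Shipra Agrawal, Steven Yin, and Assaf Zeevi. 2021. Dynamic pricing and learning under the Bass model. In *Proc. of ACM EC*.

[2] Yossi Azar, Yair Bartal, Esteban Feuerstein, Amos Fiat, Stefano Leonardi, and Adi Rosén. 1999. On capital investment. *Algorithmica* 25, 1.

[3] Frank M. Bass, Trichy V. Krishnan, and Dipak C. Jain. 1994. Why the Bass model fits without decision variables. *Marketing Science* 13, 3.

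[4] Avrim Blum and Kavya Ravichandran. 2025. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. In *Proc. of ALT*.

[5] Jeremy Bulow and Paul Klemperer. 1996. Auctions versus negotiations. *American Economic Review* 86, 1.

[6] Ran El-Yaniv, Amos Fiat, Richard M. Karp, and G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 1.

[7] Harold Hotelling. 1931. The economics of exhaustible resources. *Journal of Political Economy* 39, 2.

[8] Shlomo Kalish. 1983. Monopolist pricing with dynamic demand and production cost. *Marketing Science* 2, 2.

[9] Bala Kalyanasundaram and Kirk Pruhs. 2000. Speed is as powerful as clairvoyance. *Journal of the ACM* 47, 4.

[10] Qian Ma, Jianwei Huang, Tamer Başar, Ji Liu, and Xudong Chen. 2021. Reputation and pricing dynamics in online markets. arXiv:2103.16100.

[11] Paul A. Samuelson. 1976. Economics of forestry in an evolving society. *Economic Inquiry* 14, 4.

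[12] Hong Xie, Yongkun Li, and John C. S. Lui. 2019. Optimizing discount and reputation trade-offs in e-commerce systems: Characterization and online learning. In *Proc. of AAAI*.

[13] Hong Xie, Yongkun Li, and John C. S. Lui. 2020. A reinforcement learning approach to optimize discount and reputation tradeoffs in e-commerce systems. *ACM Transactions on Internet Technology* 20, 4, Article 37.

[14] Hong Xie, Richard T. B. Ma, and John C. S. Lui. 2018. Enhancing reputation via price discounts in e-commerce systems: A data-driven approach. *ACM Transactions on Knowledge Discovery from Data* 12, 3, Article 26.

[15] Andrew C. Yao. 1977. Probabilistic computations: Toward a unified measure of complexity. In *Proc. of IEEE FOCS*.
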